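\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{trick}[theorem]{Trick}

\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{How Secret Can a Quantized Gaussian Bit Be?\\
Sharp Asymptotics in the Number of Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bit is extracted from a Gaussian sample by a deterministic quantizer with at most $N$ thresholds, and a tester holds a jointly Gaussian sample with fixed correlation $\rho\in(0,1)$. The least statistical distance from a uniform bit independent of the tester is shown to be asymptotic to $\sqrt{2(1-q^2)N/\pi^3}\,q^N$, where $q=\rho/(1+\sqrt{1-\rho^2})$. The least relative entropy obeys the same formula with $\rho^2$ in place of $\rho$. Thresholds that attain the exponent of the statistical distance must follow the semicircle law, so equal spacing is exponentially suboptimal. For separate extraction of one bit at each of several Gaussian terminals, the exact order of the distance is found under an explicit covariance condition, which covers sources that are conditionally independent given the tester. The constant is also found if the terminals have equal numbers of thresholds and equal correlations with the tester.
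\end{abstract}

\section{Introduction}

The one-shot bounds for separate random number generation on finite alphabets \cite{yang} were carried over to general alphabets by Yang, Honold, and Zhang \cite{yhz}. Their extractors quantize each source and then process the cell index, and their bound is reached in the limit of ever finer quantizers. For a real source, the natural quantizer is a bank of comparators, whose cost is the number of thresholds. This raises a question on which the limit argument is silent: how close to a secret uniform output can one get with $N$ thresholds?

We answer it for a bit extracted from a standard Gaussian variable $X_1$, when the tester holds a jointly Gaussian variable $X_0$ with correlation $\rho\in(0,1)$. Put
\begin{equation}\label{eq:par}
\sigma=\sqrt{1-\rho^2},\qquad \beta=\arcosh(1/\rho),\qquad q=e^{-\beta}=\frac{\rho}{1+\sigma},
\end{equation}
so that $\tanh\beta=\sigma$. The leakage can be made arbitrarily small but never zero; see, e.g., \cite[Theorem~28.13]{ercan}. Two standard constructions give exponential decay:

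1) Alternate the output on cells of width $\delta$, as in extraction by reduction modulo a lattice \cite{llb}. Balancing the flatness factor $e^{-\pi^2\sigma^2/2\delta^2}$ against the unquantized tail $e^{-N^2\delta^2/8}$ gives the exponent $\pi\sigma/4$.

2) Use the Hobby--Rice theorem \cite{hr} to make the output uncorrelated with all polynomials in $X_1$ of degree less than $N$. The Hermite expansion then gives the exponent $\ln(1/\rho)$.

Neither bound has the right exponent. We prove that the least statistical distance $d_N(\rho)$ and the least relative entropy $D_N(\rho)$ satisfy
\[
d_N(\rho)\sim\sqrt{\frac{2(1-q^2)N}{\pi^3}}\;q^N,\qquad D_N(\rho)\sim d_N(\rho^2)
\]
for fixed $\rho$ as $N\to\infty$. The exponent $\beta$ of $d_N$ is attained only by thresholds that follow the semicircle law on $[-\sqrt{2\sigma N},\sqrt{2\sigma N}]$. We then treat several terminals with one output bit each, under the covariance condition \eqref{eq:cond}. For larger output alphabets we determine the exponent only within a factor of two.

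The closest earlier work is in approximation theory. For totally positive kernels on compact intervals, Micchelli and Pinkus related extremal problems for step functions to $n$-widths \cite{mp,pinkus}, and Theorem~\ref{th:oneshot} uses their kind of zero counting. Geometric means govern the widths of some classes of analytic functions \cite{parfenov} and the norms of weighted extremal polynomials \cite{ls}, and our constant arises in the same way. Here the mean is taken in an annulus, and the main task is to extract its value from a bound on the number of thresholds alone. In information theory, the nearest problem is the approximation of a Gaussian law by finite Gaussian mixtures, for which \cite{wv,mwy} give upper and lower bounds on the exponent.

Some notation is needed. The set $\cS_N$ consists of the step functions $\R\to\{\pm1\}$ with at most $N$ jumps, called \emph{thresholds}. Norms and inner products on $\R$ refer to Lebesgue measure, and $\int_\T$ is the normalized integral over the unit circle. We write $\prec$ for the strict order on symmetric matrices and $C$ for constants independent of $N$. Logarithms are natural. The facts we use about the Hardy spaces $H^p$ of the disc are in \cite{duren}. The orthonormal Hermite functions $h_n$ satisfy $|h_n|\le1$, $h_n''=(x^2-2n-1)h_n$, and
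\begin{equation}\label{eq:rec}
xh_n=\sqrt{\tfrac n2}\,h_{n-1}+\sqrt{\tfrac{n+1}2}\,h_{n+1},\qquad
h_n'=\sqrt{\tfrac n2}\,h_{n-1}-\sqrt{\tfrac{n+1}2}\,h_{n+1}.
\end{equation}
The real span $\cV_N$ of $h_0,\dots,h_N$ consists of the polynomials of degree at most $N$ multiplied by $e^{-x^2/2}$. Throughout, $L=\sqrt{2N+1}$, and $\omega(z)=(1-z^2)^{1/2}$ is the outer function on the disc with $\omega(0)=1$.

\section{The Symbol Approach}\label{sec:symbol}

This section solves the analytic problem behind the results. Its main theorem is proved here, and the other proofs are deferred to Section~\ref{sec:proofs}. Three tricks are used.

\begin{trick}[Expanding against Lebesgue measure]\label{tr:mehler}
For $\alpha>0$, Mehler's formula reads
\begin{equation}\label{eq:mehler}
K_\alpha(u,v):=\sum_{n\ge0}e^{-\alpha n}h_n(u)h_n(v)
=\frac{1}{\sqrt{\pi(1-e^{-2\alpha})}}\exp\Bigl(-\frac{u^2+v^2}{2\tanh\alpha}+\frac{uv}{\sinh\alpha}\Bigr).
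\end{equation}
Thus the joint density of $(X_0,X_1)/\sqrt\sigma$ is $\lambda K_\beta$, where $\lambda=\sqrt{1-q^2}/(2\sqrt\pi)$. We also write $K_\alpha$ for the integral operator. Since $\|h_n\|_1=O(n^{1/4})$ by Proposition~\ref{pr:edge}, the series $K_\alpha f=\sum_n e^{-\alpha n}\ip f{h_n}h_n$ converges uniformly and in $L^1$ for bounded $f$. Consequently
\begin{equation}\label{eq:coef}
|\ip f{h_n}|\le e^{\alpha n}\|K_\alpha f\|_1.
\end{equation}
\end{trick}

\begin{trick}[Passing to a symbol]
Given $N$, centre the Hermite coefficients at $N$ by putting
\[
\hat f(j)=\frac{2}{\sqrt{\pi L}}\ip f{h_{N+j}}\quad(j\ge-N),\qquad \hat f(j)=0\quad(j<-N).
\]
Then
\begin{equation}\label{eq:Q}
\ip f{K_\beta f}=\frac{\pi L}{4}\,q^N Q_N(f),\qquad Q_N(f):=\sum_j q^j\hat f(j)^2 .
\end{equation}
Along a subsequence, the numbers $\hat f_N(j)$ converge to the coefficients of a Laurent series, the \emph{symbol}. The functional $Q_N$ corresponds to the mean square of the symbol on $|z|=\sqrt q$.
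\end{trick}

\begin{trick}[Counting thresholds by a polynomial]\label{tr:poly}
If $f\in\cS_N$ has thresholds $t_k$, then for a suitable sign, $g=\pm e^{-x^2/2}\prod_k(x-t_k)$ lies in $\cV_N$ and satisfies $\ip fg=\|g\|_1$. We call any positive multiple of $g$ a \emph{companion} of $f$.
\end{trick}

The next two propositions describe the symbols of bounded functions and of elements of $\cV_N$. Both also apply when $N$ runs through a subsequence.

\begin{proposition}\label{pr:bounded}
Let $f_N$ be real measurable functions with $|f_N|\le1$. Then $|\hat f_N(j)|\le C(1+|j|)$. Along a subsequence, $\hat f_N(j)\to A_j$ for every $j$, where the $A_j$ are the Fourier coefficients of $\omega a$ for some function $a$ on $\T$ with $|a|\le4/\pi$.
\end{proposition}

\begin{proposition}\label{pr:poly}
Let $g_N\in\cV_N$ and $\|g_N\|_1=\pi L/2$. Then $|\hat g_N(-j)|\le C(1+j)^{3/2}$ for $j\ge0$. Along a subsequence, $\hat g_N(-j)\to B_j$ for every $j\ge0$, and $F(z)=\omega(z)\sum_{j\ge0}B_jz^j$ lies in $H^1$ with $\int_\T|F|\le\pi/2$.
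\end{proposition}

\begin{theorem}\label{th:extremal}
For every $q\in(0,1)$, $\inf_{f\in\cS_N}Q_N(f)\to16/\pi^2$ as $N\to\infty$.
\end{theorem}

\begin{IEEEproof}
Put $r=\sqrt q$.

1) Direct part: Let $\Delta(z)=\sum_i\Delta_iz^i$ be a real polynomial with $\Delta_0=1$ and no zeros in $|z|\le1/r$. The Hobby--Rice theorem \cite{hr} states that any $N$ real integrable functions are all orthogonal to some element of $\cS_N$. Choose $f_N\in\cS_N$ orthogonal to $\sum_i\Delta_ih_{n+i}$ for $0\le n<N$. Then
\begin{equation}\label{eq:recur}
\sum_i\Delta_i\hat f_N(j+i)=0\qquad(-N\le j<0).
\end{equation}
Read in the direction of decreasing $j$, this recurrence has bounded initial values, and its characteristic roots are the reciprocals of the zeros of $\Delta$. Hence $|\hat f_N(-j)|\le Cr_0^j$ for all $j\ge0$ and some $r_0<r$.

Take a subsequence along which $Q_N(f_N)$ tends to its upper limit, and apply Proposition~\ref{pr:bounded}. The series $A(z)=\sum_jA_jz^j$ converges for $r_0<|z|<1$, and dominated convergence gives $Q_N(f_N)\to\int_\T|A(rz)|^2$.

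By \eqref{eq:recur}, $\Delta(1/z)A(z)$ has no negative Fourier coefficients, so it belongs to $H^\infty$. On $\T$ its modulus is at most $\frac4\pi|\Delta\omega|$. Since $\Delta\omega$ is outer, the same bound holds in the disc. As $\Delta$ is real, we obtain
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}Q_N(f_N)\le\frac{16}{\pi^2}\int_\T\left|\frac{\Delta(rz)\,\omega(rz)}{\Delta(z/r)}\right|^2 .
\end{equation}
The product $\Delta_\infty(z)=\prod_{k\ge1}\omega(q^kz)$ is holomorphic and zero-free in $|z|<1/q$, and it satisfies $\Delta_\infty(z/r)=\Delta_\infty(rz)\omega(rz)$. Its Taylor polynomials converge uniformly on $|z|\le1/r$. Taking them for $\Delta$ makes the integral in \eqref{eq:upper} tend to $1$.

2) Converse part: Suppose that $f_N\in\cS_N$ and $Q_N(f_N)\to Q<\infty$ along a subsequence. We show that $Q\ge16/\pi^2$. Note that $|\hat f_N(-j)|\le Cr^j$ for $j\ge0$. Let $g_N$ be the companion of $f_N$ with $\|g_N\|_1=\pi L/2$, and pass to a subsequence as in Propositions~\ref{pr:bounded} and~\ref{pr:poly}. The identity $\ip{f_N}{g_N}=\|g_N\|_1$ says that $\sum_{j\ge0}\hat f_N(-j)\hat g_N(-j)=2$. By dominated convergence,
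\begin{equation}\label{eq:two}
\sum_{j\ge0}A_{-j}B_j=2.
\end{equation}

The series $A(z)$ converges in the annulus $r<|z|<1$. The function $1/\omega$ lies in $H^1$ and has bounded Taylor coefficients. The Fourier coefficients of $a$ are the convolution of these with $(A_j)$, so the one of index $-j$ is $O(r^j)$. Thus $a$ is the sum of an $H^\infty$ function and a function holomorphic in $|z|>r$, and its extension to the annulus is $A/\omega$.

It follows that $G:=aF=A\sum_jB_jz^j$ is holomorphic in the annulus and tends in $L^1$ to its boundary values on $\T$. Its constant Laurent coefficient is the sum in \eqref{eq:two}. Therefore
\[
2=\int_\T G\le\int_\T|a||F|\le\frac4\pi\cdot\frac\pi2=2,
\]
and equality holds throughout. A nonzero $H^1$ function is nonzero almost everywhere on $\T$, so
\[
G\ge0\quad\text{and}\quad|a|=4/\pi\qquad\text{almost everywhere on }\T.
\]
Since $G$ is real on $\T$, its coefficients satisfy $G_j=\overline{G_{-j}}$. Hence $G$ is holomorphic in $r<|z|<1/r$, and $|G(1/\bar z)|=|G(z)|$.

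Write $\ell_G(s)=\int_\T\ln|G(sz)|$, and similarly for other functions. As a function of $\ln s$, $\ell_G$ is convex and even, so $\ell_G(s)\ge\ell_G(1)$. For $r<s<1$ we also have $\ell_F(s)\le\ell_F(1)$ because $F\in H^1$, and $\ell_\omega(s)=0$. Thus
\[
\ell_A(s)=\ell_G(s)-\ell_F(s)\ge\ell_G(1)-\ell_F(1)=\ln(4/\pi).
\]
Jensen's inequality gives $\sum_js^{2j}A_j^2\ge16/\pi^2$. Letting $s\downarrow r$ and using Fatou's lemma, we get $Q\ge\sum_jq^jA_j^2\ge16/\pi^2$.
\end{IEEEproof}

The exponent alone already determines the distribution of the thresholds.

\begin{theorem}\label{th:semi}
Suppose that $f_N\in\cS_N$ and $\|K_\beta f_N\|_1\le e^{-\beta N+o(N)}$ along a subsequence. Let $t_{N,k}$ be the thresholds of $f_N$. Along that subsequence, $\frac1N\sum_k\delta_{t_{N,k}/L}$ converges weakly to the semicircle law $\frac2\pi\sqrt{1-t^2}\dd t$ on $[-1,1]$.
\end{theorem}

The last tool controls products of outputs.

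\begin{proposition}\label{pr:product}
1) Let $0<\alpha<\beta$ and $|f_N|\le1$. If $\|K_\beta f_N\|_1=O(\sqrt Ne^{-\beta N})$, then $\|K_\alpha f_N\|_\infty=O(\sqrt Ne^{-\alpha N})$.

2) Let $V$ and $U=(U_1,\dots,U_k)$ be centred and jointly Gaussian, with $V$ possibly constant. Suppose that $\alpha_1,\dots,\alpha_k>0$ satisfy
\[
\diag(\tanh\alpha_i)\prec\Cov(U\mid V),\qquad\Cov(U)\prec\diag(\coth\alpha_i).
\]
Then there is a constant $C$ such that, for all bounded measurable $f_i$,
\[
\E\Bigl|\E\Bigl[\prod_if_i(U_i)\Bigm|V\Bigr]\Bigr|\le C\prod_i\|K_{\alpha_i}f_i\|_\infty .
\]
\end{proposition}

\section{An Application: Separate Random Number Generation from Gaussian Sources}

Let $X=(X_0,X_1,\dots,X_m)$ be jointly Gaussian with standard marginals. Terminal $i$ applies an extractor $\varphi_i$ to $X_i$. As in \cite{yhz}, $d(X\mid\varphi)$ is the statistical distance between the law of $(X_0,\varphi_1(X_1),\dots,\varphi_m(X_m))$ and the product of the law of $X_0$ with the uniform law on the outputs.

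We begin with $m=1$ and $\E X_0X_1=\rho\in(0,1)$. For $\varphi\in\cS_N$, put $b(x)=\E[\varphi(X_1)\mid X_0=x]$ and $f(u)=\varphi(\sqrt\sigma u)$. By Trick~\ref{tr:mehler},
\begin{equation}\label{eq:dict}
2d(X\mid\varphi)=\E|b(X_0)|=\lambda\|K_\beta f\|_1,\qquad
\E[\varphi(X_0)\varphi(X_1)]=\lambda\ip f{K_\beta f}\ge0.
\end{equation}
Let $d_N(\rho)$ be the infimum of $d(X\mid\varphi)$ over $\cS_N$. Let $D_N(\rho)$ be the infimum of the corresponding relative entropy, $\ln2-H(\varphi(X_1)\mid X_0)$.

\begin{theorem}\label{th:oneshot}
For all $N\ge0$ and $\rho\in(0,1)$,
\[
d_N(\rho)=\tfrac12\min_{\varphi\in\cS_N}\E[\varphi(X_0)\varphi(X_1)],
\]
and every minimizer of the right-hand side attains $d_N(\rho)$.
\end{theorem}

\begin{IEEEproof}
Every $\varphi$ satisfies $\E|b(X_0)|\ge\E[\varphi(X_0)\varphi(X_1)]$, so it suffices to prove equality for a minimizer. One exists because $\cS_N$ is compact in $L^1$ of the Gaussian measure. Let its thresholds be $t_1<\dots<t_n$, with $n\le N$. The derivative of the objective in $t_k$ is a nonzero multiple of $b(t_k)$, so $b(t_k)=0$.

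Up to a positive factor and a scaling of the argument, $b$ is the Laplace transform $\Lambda(\xi)=\int e^{\xi x}\varphi(x)e^{-x^2/2\sigma^2}\dd x$. The function $\prod_k(\partial_\xi-t_k)\Lambda$ has no real zero, because its integrand has constant sign. By Rolle's theorem, $\Lambda$ has at most $n$ real zeros, counted with multiplicity. Thus $b$ changes sign exactly at the $t_k$, and $\varphi b$ has constant sign. By \eqref{eq:dict}, that sign is positive.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Fix $\rho\in(0,1)$, with $\sigma,\beta,q$ as in \eqref{eq:par}, and let $N\to\infty$.

1) $d_N(\rho)\sim\sqrt{2(1-q^2)N/\pi^3}\;q^N$.

2) $D_N(\rho)\sim d_N(\rho^2)$. In particular, the exponent of $D_N(\rho)$ is $\arcosh(1/\rho^2)$.

3) If $\varphi_N\in\cS_N$ and $d(X\mid\varphi_N)\le e^{-\beta N+o(N)}$, then the empirical law of the thresholds divided by $\sqrt{2\sigma N}$ tends to the semicircle law. If instead each $\varphi_N\in\cS_N$ has equally spaced thresholds, then $\liminf\frac1N\ln d(X\mid\varphi_N)>-\beta$.
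\end{theorem}

\begin{IEEEproof}
1) Theorems~\ref{th:oneshot} and~\ref{th:extremal}, with \eqref{eq:Q} and \eqref{eq:dict}, give $d_N(\rho)\sim\frac\lambda2\cdot\frac{\pi L}4\cdot\frac{16}{\pi^2}\,q^N$. This is the stated formula.

2) The relative entropy equals $\sum_{k\ge1}\E b(X_0)^{2k}/(2k(2k-1))$, so it lies between $\frac12\E b^2$ and $\frac12\E b^2+\E b^4$. Let $Y_1,\dots,Y_4$ be conditionally independent copies of $X_1$ given $X_0$. Their pairwise correlation is $\rho^2$, and
\[
\E b^2=\E[\varphi(Y_1)\varphi(Y_2)],\qquad\E b^4=\E\prod_{i=1}^4\varphi(Y_i).
\]
By Theorem~\ref{th:oneshot}, the minimum of $\frac12\E b^2$ is $d_N(\rho^2)$, and a minimizer is an optimal extractor for the correlation $\rho^2$. It remains to show that this minimizer has $\E b^4=o(d_N(\rho^2))$.

Let $\sigma_*,\beta_*$ be the parameters \eqref{eq:par} of $\rho^2$. The eigenvalues of $\Cov(Y)$ are $1-\rho^2$ and $1+3\rho^2$, and
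\begin{align*}
\sigma_*\tanh(\beta_*/4)&<\sigma_*\tanh(\beta_*/2)=1-\rho^2,\\
\sigma_*\coth(\beta_*/4)&=1+\rho^2+2\rho^2\cosh(\beta_*/2)>1+3\rho^2 .
\end{align*}
So Proposition~\ref{pr:product} applies to $U=Y/\sqrt{\sigma_*}$, with $V$ constant and all $\alpha_i$ equal to some $\alpha$ slightly larger than $\beta_*/4$. With Part~1 it gives $\E b^4=O(N^2e^{-4\alpha N})=o(d_N(\rho^2))$.

3) The first statement is Theorem~\ref{th:semi}. If the second failed, the same theorem would give a subsequence of empirical laws of arithmetic progressions tending to the semicircle law. But a weak limit of such laws is uniform on an interval or is a point mass.
\end{IEEEproof}

We turn to $m$ terminals. Assume that $\rho_i=\E X_0X_i\in(0,1)$ for each $i$, and let $\sigma_i,\beta_i$ be the corresponding parameters \eqref{eq:par}. Let $d^*$ be the infimum of $d(X\mid\varphi)$ over $\varphi_i\in\cS_{N_i}$.

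\begin{theorem}\label{th:multi}
Fix the law of $X$. Suppose that every $S\subseteq\{1,\dots,m\}$ with $|S|\ge2$ satisfies
\begin{equation}\label{eq:cond}
\diag_{i\in S}\Bigl(\sigma_i\tanh\frac{\beta_i}{|S|}\Bigr)\prec\Cov(X_S\mid X_0),\qquad
\Cov(X_S)\prec\diag_{i\in S}\Bigl(\sigma_i\coth\frac{\beta_i}{|S|}\Bigr).
\end{equation}

1) As $\min_iN_i\to\infty$,
\[
\max_id_{N_i}(\rho_i)\le d^*\le(1+o(1))\sum_id_{N_i}(\rho_i).
\]

2) If all $\rho_i=\rho$ and all $N_i=N\to\infty$, then $d^*\sim\kappa_md_N(\rho)$. Here $\kappa_m=\E|\epsilon_1+\dots+\epsilon_m|$ for independent uniform signs $\epsilon_i$.
\end{theorem}

\begin{IEEEproof}
Put $d_i=d_{N_i}(\rho_i)$ and $b_S=\E[\prod_{i\in S}\varphi_i(X_i)\mid X_0]$. Take the signs $\epsilon_i$ independent of $X_0$. Fourier expansion on $\{\pm1\}^m$ gives
\[
d(X\mid\varphi)=\tfrac12\E\Bigl|\sum_{S\ne\varnothing}b_S\prod_{i\in S}\epsilon_i\Bigr|.
\]
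Discarding outputs cannot increase the distance, so $d(X\mid\varphi)\ge\frac12\E|b_{\{i\}}|\ge d_i$.

Consider any extractors with $\E|b_{\{i\}}|=O(d_i)$ for all $i$. For small $\eta\in(0,1)$, condition \eqref{eq:cond} remains true with $\alpha_i=(1+\eta)\beta_i/|S|$ in place of $\beta_i/|S|$. Apply Proposition~\ref{pr:product} with $U_i=X_i/\sqrt{\sigma_i}$ and $V=X_0$, using Theorem~\ref{th:main}. For $|S|\ge2$ we get
\[
\E|b_S|=O\Bigl(\prod_{i\in S}\sqrt{N_i}\,e^{-\alpha_iN_i}\Bigr)=o\Bigl(\prod_{i\in S}d_i^{1/|S|}\Bigr)=o(\max_id_i).
\]
Hence such extractors satisfy
\begin{equation}\label{eq:linear}
d(X\mid\varphi)=\tfrac12\E\Bigl|\sum_i\epsilon_ib_{\{i\}}\Bigr|+o(\max_id_i).
\end{equation}
Using an optimal single-terminal extractor at each terminal proves Part~1. In the setting of Part~2, using the same one everywhere gives $d^*\le(\kappa_m+o(1))d_N(\rho)$.

For the converse in Part~2, we may restrict attention to extractors with $d(X\mid\varphi)=O(d_N(\rho))$, and \eqref{eq:linear} applies to them. The norm $v\mapsto\E|\sum_i\epsilon_iv_i|$ on $\R^m$ is invariant under permutations and sign changes. Averaging $(|v_i|)_i$ over permutations shows that it is at least $\frac{\kappa_m}m\sum_i|v_i|$. So the first term in \eqref{eq:linear} is at least $\kappa_md_N(\rho)$.
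\end{IEEEproof}

For larger output alphabets we have the following bounds.

\begin{proposition}\label{pr:mary}
Let $m=1$, and fix $\rho\in(0,1)$ and $M\ge2$. The infimum $d_{N,M}$ of the distance over $M$-valued step functions with at most $N\ge1$ thresholds satisfies
\[
\frac{\lambda(1-q)}{2M}\,q^{2N/M}\le d_{N,M}\le C\sqrt N\,q^{N/(M-1)} .
\]
\end{proposition}

\begin{IEEEproof}
Put $f_y(u)=1\{\varphi(\sqrt\sigma u)=y\}-1/M$. Then $d(X\mid\varphi)=\frac\lambda2\sum_y\|K_\beta f_y\|_1$.

1) Direct part: For odd $n$, the nonnegative functions $(x-t)^{n-1}e^{-x^2/2}$, $t=1,\dots,n$, span $\cV_{n-1}$. Alon's theorem \cite{alon} divides $n$ atomless probability measures on a line equally among $M$ parts with at most $(M-1)n$ cuts. Each $f_y$ is then orthogonal to $\cV_{n-1}$, so $\|K_\beta f_y\|_1\le\sum_{k\ge n}q^k\|h_k\|_1^2=O(\sqrt nq^n)$. For large $N$, take the largest odd $n\le N/(M-1)$.

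2) Converse part: Each threshold involves two symbols, so some $f_y$ has $n\le2N/M$ sign changes. As in Trick~\ref{tr:poly}, there is a nonzero $g\in\cV_n$ with $f_yg\ge|g|/M$. By \eqref{eq:coef},
\[
\frac{\|g\|_1}M\le\sum_{k\le n}\ip{f_y}{h_k}\ip g{h_k}\le\frac{q^{-n}}{1-q}\|K_\beta f_y\|_1\|g\|_1 ,
\]
which gives the lower bound.
\end{IEEEproof}

\begin{remark}
Condition \eqref{eq:cond} is open, and it holds whenever $X_1,\dots,X_m$ are conditionally independent given $X_0$. In that case, with $k=|S|$, we have $\Cov(X_S\mid X_0)=\diag(\sigma_i\tanh\beta_i)$ and $\Cov(X_S)\preceq\diag(1+(k-1)\rho_i^2)$. The first inequality in \eqref{eq:cond} is then clear. The second follows because concavity of $\tanh$ gives $\tanh\beta_i-\tanh(\beta_i/k)>(k-1)\rho_i^2\tanh(\beta_i/k)$.

For two terminals with $\rho_1=\rho_2=\rho$ and $\E X_1X_2=\rho_{12}$, the condition reduces to
\[
2\rho^2-\rho<\rho_{12}<\rho .
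\]
Since $\kappa_2=1$, in this range two separately extracted bits leak asymptotically no more than one. The upper endpoint cannot be raised if the terminals use the same extractor: for $\rho<\rho_{12}<1$, Theorem~\ref{th:oneshot} gives $d(X\mid\varphi)\ge\frac12\E[\varphi_1(X_1)\varphi_1(X_2)]\ge d_N(\rho_{12})$.

Some hypothesis is needed even for arbitrary extractors. If $X_1=X_2=X_3$, the three outputs form an $8$-valued quantizer with at most $3N$ thresholds. By Proposition~\ref{pr:mary}, the exponent is then at most $3\beta/4$.
\end{remark}

\section{The Proofs of Results in Section~\ref{sec:symbol}}\label{sec:proofs}

On $(-L,L)$ we use the coordinates $x=L\cos\theta$ and $z=e^{\ii\theta}$, with $0<\theta<\pi$. Thus $\omega=\sqrt{2\sin\theta}\,e^{\ii(\theta/2-\pi/4)}$, and Lebesgue measure is $\frac L2|\omega|^2\dd\theta$. The phase $\Psi_N$ is defined in Proposition~\ref{pr:pr}.

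\begin{IEEEproof}[Proof of Proposition~\ref{pr:bounded}]
The coefficient bound follows from $\|h_n\|_1\le C(n+1)^{1/4}$. Along a subsequence, $2f_N(L\cos\theta)e^{-\ii\Psi_N}$ has a weak-$*$ limit $a$ in $L^\infty(0,\pi)$. Extend it to $\T$ by $a(\bar z)=\overline{a(z)}$.

For $\chi\in L^1(0,\pi)$ and an integer $k\ne0$, the Riemann--Lebesgue lemma in the variable $\theta-\sin\theta\cos\theta$ gives $\int\chi e^{\ii k\Psi_N}\dd\theta\to0$. The Fourier series of $|\cos|$ converges absolutely and has constant term $2/\pi$. So for $\chi\ge0$ and every real constant $\psi$,
\[
\int\chi\re(ae^{-\ii\psi})\dd\theta\le\lim_N2\int\chi\,|\cos(\Psi_N+\psi)|\dd\theta=\frac4\pi\int\chi\dd\theta .
\]
Hence $|a|\le4/\pi$. Finally, use \eqref{eq:h} on $[\delta,\pi-\delta]$, bound the rest of the line by Proposition~\ref{pr:edge}, and let $\delta\to0$. This gives
\[
\hat f_N(j)=\frac1\pi\int_0^\pi\re\bigl[2f_Ne^{-\ii\Psi_N}\omega z^{-j}\bigr]\dd\theta+o(1)\longrightarrow\int_\T a\omega z^{-j},
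\]
as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:poly}]
Put $y_n=\sqrt{n+1}\,|\ip{g_N}{h_n}|$, so that $y_n=0$ for $n>N$. For $1\le n\le N+1$, \eqref{eq:rec} and Proposition~\ref{pr:edge} give
\[
y_{n-1}\le y_{n+1}+\sqrt2\,\|g_N\|_1\|h_n'\|_\infty\le y_{n+1}+CL^{3/2}.
\]
Thus $y_{N-j}\le C(1+j)L^{3/2}$ for $0\le j\le N$. The coefficient bound follows because $N+1\le(1+j)(N-j+1)$.

The complex measures
\[
\mu_N=\frac2\pi\,g_N(L\cos\theta)\,e^{\ii\Psi_N}|\omega|^2\dd\theta
\]
on $[0,\pi]$ have total variation at most $2$. Pass to a subsequence along which $\mu_N\to\mu$ weak-$*$ and $\hat g_N(-j)\to B_j$ for all integers $j$. Here $B_j=0$ for $j<0$.

We evaluate $4\pi^{-1/2}L^{-3/2}\ip{g_N}{h'_{N+1-j}}$ in two ways, by \eqref{eq:rec} and by the uniform estimate \eqref{eq:dh}. In the limit,
\[
B_j-B_{j-2}=\re\int z^{-j}\omega\dd\mu\qquad\text{for every integer }j.
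\]
The right-hand side is the $j$th Fourier coefficient of the measure on $\T$ that equals $\frac12\omega\mu$ on the upper half and its conjugate reflection on the lower half. The left-hand side is the $j$th Taylor coefficient of $\omega F$, and it vanishes for $j<0$. By the F.~and M.~Riesz theorem, $\omega F\in H^1$ and $\mu=F\dd\theta/\pi$ on $(0,\pi)$.

To bound $\mu$, take $\chi\in C_c^\infty(0,\pi)$ with $0\le\chi\le1$, and a smooth real function $\psi(\theta)$. Let $T$ be a Fej\'er mean of $\sgn\cos t$. Then $|T|\le1$, $T$ has only odd harmonics, and its first harmonic is $\gamma\cos t$ with $\gamma$ as close to $4/\pi$ as we wish. Expand $g_N$ in $h_0,\dots,h_N$; the coefficients are at most $\pi L/2$ in modulus. Proposition~\ref{pr:osc} then shows that the higher harmonics of $T$ contribute $o(1)$ to
\[
\frac{\pi L}2\ge\int g_N\,\chi\,T(\Psi_N+\psi)\dd x=\gamma\,\frac{\pi L}4\re\int\chi e^{\ii\psi}\dd\mu_N+o(1).
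\]
Hence $\re\int\chi e^{\ii\psi}\dd\mu\le\pi/2$. The supremum over $\chi$ and $\psi$ gives $\int_\T|F|\le\pi/2$. Since $\omega F\in H^1$ and $\omega$ is outer, Smirnov's theorem yields $F\in H^1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:semi}]
We adapt the usual argument for zeros of asymptotically extremal polynomials \cite{st}. Let $g=\sum_{n\le N}p_nh_n$ be the companion of $f_N$ with $\sum_np_n^2=1$. By \eqref{eq:coef},
\[
(N+1)^{-1/2}\le\max_n|p_n|\le\|g\|_1=\ip{f_N}g\le e^{o(N)}\sum_{j=0}^Nq^j|p_{N-j}|.
\]
So there is an index $j=o(N)$ with $|p_{N-j}|\ge e^{-o(N)}$.

Let $J$ be the matrix of multiplication by $x/L$, compressed to $\cV_N$, and let $e_0,\dots,e_N$ be the coordinate vectors. By \eqref{eq:rec}, $J$ is tridiagonal with zero diagonal and off-diagonal entries $\sqrt{n/2}/L\le1/2$. Hence $\|J\|\le1$. The same recurrence gives
\[
R_N(\zeta):=\frac{g(L\zeta)}{h_{N+1}(L\zeta)}=\tau\,p^{\mathsf T}(\zeta-J)^{-1}e_N,\qquad\tau=\frac{\sqrt{(N+1)/2}}L\to\frac12 .
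\]
Thus the $R_N$ are locally uniformly bounded off $[-1,1]$.

The off-diagonal entries with $n\ge N/2$ are at least $1/4$. Solving the recurrence downwards therefore gives $e_{N-j}=W(J)e_N$ for a polynomial $W$ with $|W|\le10^j$ on $|\zeta|=2$. Since $\tau p_{N-j}=\frac1{2\pi\ii}\oint_{|\zeta|=2}WR_N\dd\zeta$, we have $\max_{|\zeta|=2}|R_N|\ge e^{-o(N)}$.

The functions $u_N=\frac1N\ln|R_N|$ are subharmonic off $[-1,1]$. By the compactness theorem for subharmonic functions and Hartogs' lemma \cite[Theorem~4.1.9]{hormander}, they are relatively compact in $L^1_{\mathrm{loc}}$, and every limit is a subharmonic $u\le0$ with maximum $0$ on $|\zeta|=2$. The maximum principle forces $u=0$.

In the upper half-plane the $u_N$ are harmonic, so their derivatives also tend to zero. That is, $R_N'/(NR_N)\to0$ there. This is the difference between the Stieltjes transforms of the counting measures, divided by $N$, of the scaled thresholds and the scaled zeros of $h_{N+1}$. The latter measure tends to the semicircle law \cite{st}. So the former does too, vaguely, and hence weakly because its mass is at most one.
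\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:product}]
1) We have $\|K_\alpha f_N\|_\infty\le\sum_ne^{-\alpha n}|\ip{f_N}{h_n}|$. Use \eqref{eq:coef} with parameter $\beta$ for $n\le N$, and $\|h_n\|_1=O(n^{1/4})$ for $n>N$.

2) By the first matrix inequality, we may write $U=W+Z$, where $Z$ is independent of $(W,V)$ and has independent centred Gaussian coordinates of variances $\tanh\alpha_i$. Put $s_i=\sinh\alpha_i\cosh\alpha_i$ and $\phi_i(w)=\E f_i(w+Z_i)$. The quantity to be bounded is at most $\E\prod_i|\phi_i(W_i)|$. Completing the square in \eqref{eq:mehler} gives
\[
\phi_i(w)=C_i\,e^{s_iw^2/2}\,(K_{\alpha_i}f_i)(w\cosh\alpha_i),
\]
with $C_i$ depending only on $\alpha_i$. By the second matrix inequality, $\Cov(W)\prec\diag(\coth\alpha_i-\tanh\alpha_i)=\diag(1/s_i)$. Hence $\E\exp(\frac12\sum_is_iW_i^2)$ is finite.
\end{IEEEproof}

\section{Facts Used by Section~\ref{sec:proofs}}

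Put $\Phi_n(x)=\int_x^{\sqrt{2n+1}}\sqrt{2n+1-t^2}\dd t$. The Plancherel--Rotach formula \cite[Theorem~8.22.9]{szego} states that
\[
h_n(x)=\sqrt{2/\pi}\,(2n+1-x^2)^{-1/4}\bigl\{\cos(\Phi_n(x)-\pi/4)+O(1/n)\bigr\},
\]
uniformly for $x/\sqrt{2n+1}$ in compact subsets of $(-1,1)$.

\begin{proposition}\label{pr:pr}
Let $\Psi_N(\theta)=(N+\frac12)(\theta-\sin\theta\cos\theta)+\frac\theta2-\frac\pi2$. For fixed $j$, uniformly on compact subsets of $(0,\pi)$,
\begin{equation}\label{eq:h}
h_{N+j}(L\cos\theta)=\frac2{\sqrt{\pi L}}\bigl\{\re[z^j\omega^{-1}e^{\ii\Psi_N}]+o(1)\bigr\}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
We have $\Phi_N(L\cos\theta)=(N+\frac12)(\theta-\sin\theta\cos\theta)$ and $\partial_n\Phi_n(x)=\arccos(x/\sqrt{2n+1})$. Thus $\Phi_{N+j}=\Phi_N+j\theta+o(1)$. Now substitute the polar form of $\omega$.
\end{IEEEproof}

\begin{proposition}\label{pr:edge}
We have $\|h_n\|_1+\|h_n'\|_\infty\le C(n+1)^{1/4}$. For fixed $j$ and $I_\delta=\{|x|\ge L\cos\delta\}$,
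\[
\lim_{\delta\to0}\limsup_{N\to\infty}L^{-1/2}\int_{I_\delta}|h_{N+j}|\dd x=0,
\]
and, uniformly on all of $\R$,
\begin{equation}\label{eq:dh}
h_{N+j}'(x)=\sqrt{L/\pi}\,\bigl\{1\{|x|<L\}\re[z^{j-1}\omega e^{\ii\Psi_N}]+o(1)\bigr\}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Since $\|xh_n\|_2^2=n+\frac12$, the Cauchy--Schwarz inequality gives, for every measurable $I$ and $R>0$,
\[
\int_I|h_n|\dd x\le\sqrt{2R}\,\|h_n\|_{L^2(I)}+\sqrt{(2n+1)/R}.
\]
Optimizing $R$ bounds this by $C(n+1)^{1/4}\|h_n\|_{L^2(I)}^{1/2}$. By \eqref{eq:h} and $\|h_n\|_2=1$, we have $\|h_{N+j}\|_{L^2(I_\delta)}^2\to2\delta/\pi$. Both $L^1$ statements follow.

Away from $I_\delta$, \eqref{eq:dh} follows from \eqref{eq:rec} and \eqref{eq:h}. The function $v_n=h_n'^2+(2n+1-x^2)_+h_n^2$ is even and nonincreasing for $x>0$. Indeed, its derivative is $-2xh_n^2$ before the turning point and $2(x^2-2n-1)h_nh_n'$ after it. In the latter range $h_nh_n'$ increases to $0$ and so is nonpositive.

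For fixed $\theta$, the estimates already obtained give $v_{N+j}(L\cos\theta)\le L(\frac4\pi\sin\theta+o(1))$. Taking $\theta=\pi/2$ bounds $\|h_n'\|_\infty$. Taking $\theta=\delta$ and letting $\delta\to0$ extends \eqref{eq:dh} to the whole line.
\end{IEEEproof}

\begin{proposition}\label{pr:osc}
Let $\chi\in C_c^\infty(0,\pi)$ be complex-valued, and let $k$ be an integer with $|k|\ge2$. For every $s>0$,
\[
\max_{n\le N}\Bigl|\int h_n\,\chi\,e^{\ii k\Psi_N}\dd x\Bigr|=O(N^{-s}).
\]
\end{proposition}

\begin{IEEEproof}
Write $\chi e^{\ii k\Psi_N}=\eta(x/L)e^{\ii k\Phi_N(x)}$, where $\eta\in C_c^\infty(-1,1)$ does not depend on $N$. For $n\le N$, the function
\[
w(t)=(k^2-1)(1-t^2)+1-(2n+1)/L^2
\]
is uniformly bounded away from zero on the support of $\eta$. Since $\Phi_N'(x)=-\sqrt{L^2-x^2}$, differentiation gives
\[
(\partial_x^2+2n+1-x^2)\bigl[(\eta/w)(x/L)\,e^{\ii k\Phi_N}\bigr]=(-L^2\eta+\eta_1)(x/L)\,e^{\ii k\Phi_N}.
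\]
Here $\eta_1$ is supported in the support of $\eta$, and each of its derivatives is bounded uniformly in $n$ and $N$. The left-hand side is orthogonal to $h_n$, by the differential equation. So the integral for $\eta$ equals $L^{-2}$ times the integral for $\eta_1$. Iterating proves the claim.
\end{IEEEproof}

\section{Conclusion}

For a bit extracted from a Gaussian sample, the price of finite quantization is determined up to a factor $1+o(1)$, both in statistical distance and in relative entropy. Under \eqref{eq:cond}, quantizers designed for one terminal remain optimal in order when several terminals use them separately. Two cases are left open: the exact exponent for three or more output symbols, which lies between $\beta/(M-1)$ and $2\beta/M$, and the exponent for several terminals when \eqref{eq:cond} fails.

\end{document}
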